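\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Dimension-free spectral steepest descent on every closed spectral set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under constraints, the steepest descent step behind Muon minimizes a linear
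function over the feasible matrices within spectral distance $\alpha$ of the
current point $X$. We show that, on every closed set defined by singular
values, convex or not, this step can be approximated with a constant number of
matrix factorizations and one optimization over vectors. The randomized step is
exactly feasible, and its guarantee is multiplicative. Its losses are powers of
$\log(e+\|X\|/\alpha)$ and do not involve the dimension, the curvature of the
set, or any singular-value gap. The resulting method has no inner solver and no
projected gradient fallback. For objectives that are $L$-smooth in the spectral
norm, with initial gap $\Delta$, it reaches $\epsilon$-stationarity in
$\widetilde O(L\Delta/\epsilon^2)$ iterations, which is optimal up to
logarithms. Almost surely, all its accumulation points are Bouligand
stationary. On the $n\times n$ spectral sphere, we give problems on which it
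needs $O(1)$ iterations while the hybrid method MCSD--PGD needs $\Omega(n)$.
\end{abstract}

\section{Introduction}

Let $m\ge n$, and equip $\R^{m\times n}$ with the spectral norm $\|\cdot\|$.
We study
\begin{equation}\label{eq:problem}
  \min_{X\in C} f(X)
\end{equation}
for a smooth function $f$ and a nonempty closed \emph{spectral set} $C$, that
is, a set in which membership depends only on the singular values. Examples are
the Stiefel manifold, the matrices with prescribed singular values, the
determinantal variety, and the spectral sphere. Such sets are usually nonconvex.
They can be singular, or arbitrarily curved, where singular values meet or
vanish.

Spectral gradient descent \cite{carlson} and Muon \cite{jordan} move to a
minimizer of a linear model over a spectral-norm ball \cite{kovalev}. Given
$X\in C$, a gradient $G$, and a radius $\alpha>0$, the corresponding step for
\eqref{eq:problem} solves
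\begin{equation}\label{eq:step}
  \OPT_\alpha:=\max\{\langle G,X-Z\rangle: Z\in C,\ \|Z-X\|\le\alpha\}.
\end{equation}
Without the constraint $Z\in C$, one singular value decomposition (SVD) solves
\eqref{eq:step}. The resulting method finds a gradient of nuclear norm at most
$\epsilon$ in $O(L\Delta/\epsilon^2)$ iterations, where $L$ is the
spectral-norm smoothness constant and $\Delta$ the initial optimality gap. The
dimension does not appear in this bound.

Existing constrained methods replace $C$ in \eqref{eq:step} by a tangent space.
The tangent problem is solved iteratively in \cite{bernstein}. It is solved in
closed form for the Stiefel manifold in \cite{solonko}, and for intrinsic norms
on four manifolds in \cite{imuon}. The Spectral Sphere Optimizer
\cite[Section~3]{xie} starts from a version of \eqref{eq:step} and linearizes
it, assuming that the top singular value is simple. Yang and Lai \cite{yanglai}
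avoid the tangent problem: their method MCSD applies an ambient linear
minimization oracle to the Riemannian gradient and then projects. The rates in
\cite{yanglai,solonko,imuon} are expressed through a Euclidean smoothness
constant of a pullback of $f$, which absorbs the curvature of the manifold,
multiplied by a factor of the order of the rank.

At singular points, the available guarantees use Euclidean steps. Projected
gradient descent (PGD) accumulates at Bouligand stationary points on any closed
set \cite{olikier}; see \cite{lapucci} for momentum variants. The hybrid
MCSD--PGD of \cite{yanglai} inherits this property by switching to PGD outside
a prescribed smooth ``safe region''. It therefore gives up the spectral geometry
near singular points. Yang and Lai leave open an iteration complexity for closed
sets, even under additional regularity or error-bound assumptions.

A different simplification of \eqref{eq:step} is classical. Without the
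constraint $\|Z-X\|\le\alpha$, von Neumann's trace inequality reduces the
problem to one SVD and a problem over vectors. This transfer principle underlies
optimization over spectral sets \cite{lewis,gowda,ito}. It does not apply to
\eqref{eq:step}, because a ball centered at $X$ is not orthogonally invariant.
We ask whether it has a local version. Such a version would make spectral
steepest descent available on all spectral sets, including at their singular
points.

\paragraph{Contributions}
We prove a local transfer principle (Theorem~\ref{thm:transfer}). With a
constant number of matrix factorizations and one call to a vector oracle,
Algorithm~\ref{alg:step} returns a random $Y\in C$ such that
\begin{equation}\label{eq:main}
  \|Y-X\|\le c\,\ell^{1/2}\alpha,\qquad
  \E\langle G,X-Y\rangle\ge\frac{\OPT_\alpha}{c\,\ell^{5/2}},\qquad
  \ell:=\log\Bigl(e+\frac{\|X\|}{\alpha}\Bigr),
\end{equation}
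where $c$ is an absolute constant. There is no additive error. This matters near
a constrained stationary point, where $G$ is large and $\OPT_\alpha$ is small.
For the sets listed after \eqref{eq:problem}, the vector oracle is a
coordinatewise formula (Section~\ref{sec:examples}). As a consequence, the
unconstrained complexity holds on every closed spectral set up to logarithms,
and all accumulation points are almost surely Bouligand stationary
(Theorem~\ref{thm:rate}). No regularity of $C$ is assumed.
Proposition~\ref{prop:separation} shows that MCSD--PGD has no such
dimension-free bound.

The proof writes a matrix as an integral of nested subspaces and uses exact
exchange identities between subspaces in place of Taylor expansions. Several
ingredients are borrowed. Allowing a local linear oracle to enlarge its radius
is an idea of Garber and Hazan \cite{garber} for polytopes; a local oracle for
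the spectrahedron appears in \cite{qi}. The exchanges are analogous to
uncrossing in combinatorial optimization, and shifted grids are a standard
device \cite{hochbaum}. Moving on the Stiefel manifold by left rotations is also
used in \cite{solonko}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product,
$\|\cdot\|_*$ for the nuclear norm, and $\sigma(X)\in\R^n$ for the nonincreasing
vector of singular values. The relation $a\lesssim b$ hides an absolute
constant. A subspace is identified with its orthogonal projector. Thus $B-A$ is
the orthogonal complement of $A$ in $B$ when $A\subset B$. The symbol $\oplus$
denotes an orthogonal sum, and $S[A]$ is the image of $A$ under a linear map
$S$. The \emph{defect}
\[
  \df(A,B):=\|(I-B)A\|
\]
is the largest distance from the unit ball of $A$ to $B$. It is $1$-Lipschitz in
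each projector. If $\df(A,B)<1$, then $\dim A\le\dim B$. If $\dim A=\dim B$,
then $\df(A,B)=\|A-B\|$. Arithmetic and factorizations are exact, and ties are
broken by fixed measurable rules.

\subsection{Spectral sets}

The algorithms access $C$ only through the following vector analogue of
\eqref{eq:step}. Here $\Diag(\mu)$ is the $m\times n$ matrix with diagonal
$\mu$.

\begin{definition}[Vector oracle]\label{def:oracle}
Given $\sigma\in\sigma(C)$, $\zeta\in\R^n$, and $\alpha>0$, a \emph{vector
oracle} returns $\mu\in\R^n$ such that $\Diag(\mu)\in C$,
$\|\mu-\sigma\|_\infty\le\alpha$, and
$\langle\zeta,\mu\rangle\ge\langle\zeta,\mu'\rangle$ for all $\mu'\in\sigma(C)$
with $\|\mu'-\sigma\|_\infty\le\alpha$.
\end{definition}

\subsection{Matrices as integrals of subspaces}

For a subspace $A\subset\R^m\times\R^n$, let $\bar A$ be its image under the
reflection $(u,v)\mapsto(u,-v)$. We call $A$ \emph{isotropic} if
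$A\perp\bar A$. Every orthonormal basis of an isotropic subspace has the form
$(u_i,v_i)/\sqrt2$, with $(u_i)$ and $(v_i)$ both orthonormal. The map
$w(A):=\sum_iu_iv_i^\top$ is a bijection from the isotropic subspaces of
dimension $k$ to the partial isometries of rank $k$. Since $w(A)$ is twice the
upper right block of the projector $A$,
\[
  \|w(A)-w(B)\|\le2\|A-B\|.
\]
Fix $X\in C$ and $G$, and set
\[
  H:=-G,\qquad \gain(Y):=\langle H,Y-X\rangle,\qquad
  \widehat H:=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad
  h(A):=\tr(\widehat HA)=\langle H,w(A)\rangle .
\]
The function $h$ is additive over orthogonal sums, and $h(\bar A)=-h(A)$.

Fix a thin SVD $X=\sum_{i=1}^n\sigma_iu_iv_i^\top$ and put
$p_i:=(u_i,v_i)/\sqrt2$. Define
\[
  P_t:=\operatorname{span}\{p_i:\sigma_i>t\}\quad(t>0),\qquad
  P_t:=\operatorname{span}\{p_1,\dots,p_n\}\quad(t\le0).
\]
Then $X=\int_0^\infty w(P_t)\,dt$. Conversely, let $(Q_t)_{t>0}$ be a nested
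family of isotropic subspaces with $\dim Q_t=\dim P_t$. Choosing an adapted
basis shows that $\int_0^\infty w(Q_t)\,dt$ has the same singular values as $X$,
so it lies in $C$. We write
\[
  \gamma_t(Q):=h(Q)-h(P_t).
\]

Suppose that $\|Z-X\|\le\alpha$, and let $(A_s)_{s>0}$ be the family defined
from $Z$ in the same way. Weyl's inequality gives
$\|\sigma(Z)-\sigma(X)\|_\infty\le\alpha$. For $s>0$, the subspaces $P_s$ and
$A_s$ are the spectral subspaces of $\widehat X$ and $\widehat Z$ for
$(s,\infty)$. Hence the Davis--Kahan theorem \cite[Theorem~VII.3.1]{bhatia}
gives
\begin{equation}\label{eq:DK}
  \df(A_s,P_r)\le\frac{\alpha}{s-r},\qquad
  \df(P_t,A_s)\le\frac{\alpha}{t-s}\qquad(0<r<s<t).
\end{equation}

\subsection{Stationarity}

A point $X\in C$ is \emph{Bouligand stationary} if
$\langle\nabla f(X),\xi\rangle\ge0$ for all $\xi$ in the tangent cone to $C$ at
$X$. For $\Lambda>0$, define $\chi_\Lambda(X)\ge0$ by
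\begin{equation}\label{eq:chi}
  \frac{\chi_\Lambda(X)^2}{2\Lambda}
  :=\max_{Z\in C}\Bigl\{\langle\nabla f(X),X-Z\rangle-\frac\Lambda2\|Z-X\|^2\Bigr\}.
\end{equation}
This is the spectral-norm version of the proximal gradient measure in
\cite{karimi}. If $C=\R^{m\times n}$, then $\chi_\Lambda(X)=\|\nabla f(X)\|_*$.
In general, $\chi_\Lambda(X)=0$ implies Bouligand stationarity. Small values
have the following meaning, for every $\Lambda$.

\begin{proposition}[Normal-cone residual]
For every $X\in C$, there is $Z\in C$ with $\|Z-X\|\le\chi_\Lambda(X)/\Lambda$
such that $-\nabla f(X)$ is within nuclear distance $2\chi_\Lambda(X)$ of the
limiting normal cone to $C$ at $Z$.
\end{proposition}

\begin{proof}
Let $Z$ maximize $\langle\nabla f(X),X-Z\rangle-\Lambda\|Z-X\|^2$ over $C$. The
maximum is nonnegative, so \eqref{eq:chi} gives
$\Lambda\|Z-X\|\le\chi_\Lambda(X)$. The subgradients of $\Lambda\|\cdot-X\|^2$
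at $Z$ have nuclear norm at most $2\Lambda\|Z-X\|$. The claim is now the
first-order optimality condition \cite[Theorem~8.15]{rw}.
\end{proof}

\section{Algorithms}\label{sec:alg}

We first introduce three operations on subspaces. We then combine them into an
approximate solver for \eqref{eq:step} and a method for \eqref{eq:problem}.

\subsection{Exchange, amplification, and lifting}

The first operation turns an almost nested pair of subspaces into nested pairs
and accounts exactly for the change in $h$. A pair is \emph{flat} if both of its
members lie in a common isotropic subspace.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A,B$ be isotropic with $\dim A\le\dim B$, and let
$\varepsilon:=\df(A,B)$. Suppose that $\varepsilon<1$ or that the pair is flat.
Choose $R\subset B\cap A^\perp$ of dimension $\dim B-\dim A$, and set
\[
  A^\downarrow:=B-R,\quad A^*:=(I-\bar R)[A],\quad
  B^\uparrow:=A\oplus(I-\bar A)[R],\quad B^*:=A^*\oplus R .
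\]
If $\varepsilon<1$, then $R=B\cap A^\perp$ and $A^\downarrow=B[A]$. The four
subspaces are isotropic, the first two of dimension $\dim A$ and the last two of
dimension $\dim B$. They satisfy
\begin{align}
  h(B)-h(B^\uparrow)&=[h(A^\downarrow)-h(A)]+[h(A^*)-h(A)],\label{eq:E1}\\
  2[h(A)-h(A^\downarrow)]&=[h(B^\uparrow)-h(B)]+[h(B^*)-h(B)].\label{eq:E2}
\end{align}
Moreover:
\begin{enumerate}
\item[\rm(i)] $A^\downarrow$ and $A^*$ are within $\varepsilon$ of $A$, and
$B^\uparrow$ and $B^*$ are within $2\varepsilon$ of $B$;
\item[\rm(ii)] for every subspace $S\subset B$, both $\df(S,A^\downarrow)$ and
$\df(S,A^*)$ are at most $\df(S,A)$; in particular, $A^\downarrow$ and $A^*$
contain $A\cap B$;
\item[\rm(iii)] if the pair is flat, then $A^*=A$, $B^\uparrow=B^*=A\oplus R$,
and $B^\uparrow-B=A-A^\downarrow$ as operators.
\end{enumerate}
\end{lemma}

\begin{proof}
The orthogonal complement of $B[A]$ in $B$ is $B\cap A^\perp$. Hence
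$B[A]\subset A^\downarrow$, and counting dimensions gives the claims for
$\varepsilon<1$. Since $\bar R\perp B$, we have $\|\bar RA\|\le\varepsilon$. For
a flat pair, $\bar RA=0$, which gives (iii).

In both cases $A\cap\bar R=\{0\}$, so $E:=\operatorname{span}(A\cup\bar R)$ has
dimension $\dim B$. It is isotropic because $A\perp R$. Now $A^*=E-\bar R$ and
$(I-\bar A)[R]=\bar E-\bar A$. Each of $B^\uparrow$ and $B^*$ is thus obtained
by reflecting one summand of an orthogonal splitting of $E$, and is therefore
isotropic. The identities \eqref{eq:E1} and \eqref{eq:E2} follow from
\begin{gather*}
  h(B^\uparrow)=2h(A)-h(E),\qquad h(E)=h(A^*)-h(R),\\
  h(B^*)=h(A^*)+h(R),\qquad h(R)=h(B)-h(A^\downarrow).
\end{gather*}
For (i), we have $(I-A^\downarrow)A=(I-B)A$ and $(I-A^*)A=\bar RA$. Also,
\[
  B^*-B=A^*-A^\downarrow,\qquad
  B^\uparrow-B=(A-A^\downarrow)+(\overline{A^*}-\bar A).
\]
For (ii), the contractions $B$ and $I-\bar R$ fix $S$ pointwise and map $A$ into
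$A^\downarrow$ and $A^*$, respectively.
\end{proof}

When we \emph{exchange} an ordered pair, the symbols $A^\downarrow$, $A^*$,
$B^\uparrow$, and $B^*$ refer to the outputs of this lemma for that pair.

The second operation solves a local problem through a global one. It amplifies
the tangential part of the objective, maximizes globally, and then shrinks the
resulting angles.

\begin{lemma}[Amplification]\label{lem:amp}
Let $0<\tau\le1$. The following can be computed with $O(1)$ factorizations.
\begin{enumerate}
\item[\rm(i)] Given a symmetric matrix $S$ and a projector $P$, a projector
$Q_\tau$ of the same rank such that $\|Q_\tau-P\|\le\tau$ and, for every
projector $Q$ of that rank,
\[
  \langle S,Q-P\rangle\le\Bigl(1+\frac{\|Q-P\|^2}{\tau^2}\Bigr)\langle S,Q_\tau-P\rangle .
\]
\item[\rm(ii)] Given $S\in\R^{m\times m}$, a rotation $O_\tau\in\mathrm{SO}(m)$
such that $\|O_\tau-I\|\le2\tau$ and, for every $O\in\mathrm{SO}(m)$,
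\[
  \langle S,O-I\rangle\le\Bigl(1+\frac{\|O-I\|^2}{4\tau^2}\Bigr)\langle S,O_\tau-I\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the CS decomposition in (i) and the real Schur form in (ii), every competitor
is described by orthonormal vectors $x_1,y_1,x_2,y_2,\dots$ and numbers
$s_i\in[-1,1]$, and all such data describe a competitor. In (i), $x_i\in P$,
$y_i\perp P$, and $Q$ is obtained by replacing $x_i$ with
$\sqrt{1-s_i^2}\,x_i+s_iy_i$. In (ii), $O$ rotates the $i$th plane through the
angle $2\arcsin s_i$. The number $\theta:=\max_i|s_i|$ equals $\|Q-P\|$ or
$\|O-I\|/2$, respectively. The objective equals
\begin{equation}\label{eq:planes}
  \sum_i\Bigl(b_is_i\sqrt{1-s_i^2}-a_is_i^2\Bigr),
\end{equation}
where
\begin{align*}
  &\text{in (i):}& a_i&=x_i^\top Sx_i-y_i^\top Sy_i,& b_i&=2y_i^\top Sx_i,\\
  &\text{in (ii):}& a_i&=2(x_i^\top Sx_i+y_i^\top Sy_i),& b_i&=2y_i^\top(S-S^\top)x_i .
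\end{align*}
Divide by $\tau$ the off-diagonal blocks of $S$ relative to $P$ in (i), and the
skew-symmetric part of $S$ in (ii). For every competitor, this replaces $b_i$ by
$b_i/\tau$ and leaves $a_i$ unchanged. A global maximizer of the amplified
objective is given by an eigendecomposition in (i) and by an SVD in (ii). Let
$\Theta$ be the maximum. After changing signs, the maximizer has $b_is_i\ge0$
for all $i$. Replace each of its $s_i$ by $\tau s_i$ and output the result.
Since $\sqrt{1-\tau^2s_i^2}\ge\sqrt{1-s_i^2}$, the output has value at least
$\tau^2\Theta$ in \eqref{eq:planes}.

Now take any competitor and let $\lambda:=(1+\theta^2/\tau^2)^{-1/2}$. In its
planes, choose $s_i'=\pm\lambda|s_i|/\tau$ with $b_is_i'\ge0$. Then
$1-s_i'^2\ge1-\lambda^2\theta^2/\tau^2=\lambda^2$. Evaluating the amplified
objective at $(s_i')$ gives
$\tau^2\Theta\ge\lambda^2\sum_i(|b_is_i|-a_is_i^2)$, which is at least
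$\lambda^2$ times \eqref{eq:planes}.
\end{proof}

The third operation converts a move of one subspace into a feasible matrix. Let
$t>0$, and let $Q$ be isotropic with $\|Q-P_t\|<1$. For $x<t$, exchange
$(Q,P_x)$ and put $Q_x:=B^\uparrow$. For $x\ge t$, exchange $(P_x,Q)$ and put
$Q_x:=A^\downarrow$. The \emph{lift} of $Q$ is
$Y(Q):=\int_0^\infty w(Q_x)\,dx$.

\begin{lemma}[Lifting]\label{lem:lift}
The family $(Q_x)$ is nested, $Y(Q)\in C$, and $Y(Q)$ can be computed with
$O(1)$ factorizations. We have $\|Q_x-P_x\|\le2\|Q-P_t\|$, and $Q_x=P_x$ if
$P_x\subset Q$ or $Q\subset P_x$. Moreover,
$\gain(Y(Q))=\int_0^\infty\gamma_x(Q_x)\,dx$, where
\begin{equation}\label{eq:lift}
  \gamma_x(Q_x)=
  \begin{cases}
   2\gamma_t(Q)-\gamma_t(A^\downarrow)-\gamma_t(A^*),&x<t,\\
   \gamma_t(Q)-\frac12\gamma_t(B^\uparrow)-\frac12\gamma_t(B^*),&x\ge t,
  \end{cases}
\end{equation}
in terms of the exchange performed at $x$.
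\end{lemma}

\begin{proof}
All the defects are at most $\|Q-P_t\|$. Let $k=\dim P_t$ and $l=\dim P_x$, and
let $\Pi$ be the oblique projection onto $P_t$ along $Q^\perp$. If $l\le k$,
then $Q_x$ is spanned by $Qp_1,\dots,Qp_l$. If $l>k$, it is spanned by $Q$ and
the vectors $(I-\bar Q)(I-\Pi)p_i$ with $k<i\le l$. So the family is nested, and
one QR factorization gives an adapted basis. The remaining claims follow from
Lemma~\ref{lem:exchange}.
\end{proof}

\subsection{The local spectral step}\label{sec:step}

Fix $\alpha>0$ and define scales and angles
\[
  d_j:=512\cdot8^j\alpha,\qquad \theta_j:=8^{-j}=512\alpha/d_j\qquad(j\ge0).
\]
Let $J\ge2$ be the least integer with $d_J>2(\|X\|+\alpha)$. Let $q\ge1$ be the
least integer with $64^q\ge J$. Set
\[
  M:=8^q,\qquad D:=4d_q,\qquad N:=\lceil2M\log(4M^2)\rceil,\qquad\delta:=2^{-13}.
\]
Then $q<J\lesssim\ell$, $J\le M^2\le64J$, and $N\lesssim Mq$. We construct three
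kinds of candidates. Only the first changes the singular values.

\paragraph{Sorting}
Draw $b_0$ uniformly from $[D,2D]$, and let $b_i:=b_0+iD$ for $i\ge0$. In each
$P_{b_i}-P_{b_{i+1}}$, choose an eigenbasis of the compression of $\widehat H$,
in decreasing order of eigenvalues. List these bases in decreasing order of $i$.
Complete the list with the ordered singular pairs of the compression of $H$ to
the orthogonal complements of $\{u_i:\sigma_i>b_0\}$ and
$\{v_i:\sigma_i>b_0\}$. This gives $n$ vectors $(u_i',v_i')/\sqrt2$. Let $F_k$
be the span of the first $k$. By the inequalities of Ky Fan and von Neumann,
every isotropic $Q$ satisfies
\begin{equation}\label{eq:sorted}
  h(Q)\le h(F_{\dim Q})\quad\text{if }P_{b_0}\subset Q,
  \text{ or if }P_{b_{i+1}}\subset Q\subset P_{b_i}\text{ for some }i.
\end{equation}
Call the vector oracle with $\sigma(X)$, $\zeta_i:=u_i'^\top Hv_i'$, and
$\alpha$. The candidate is $Y_{\rm sort}:=\sum_i\mu_iu_i'v_i'^\top$.

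\paragraph{Rotation at a level $j>q$}
Draw $t_0$ uniformly from $(0,2d_j]$. For each
$t\in\{t_0,t_0+2d_j,t_0+4d_j,\dots\}$, consider the \emph{window}
$[t-d_j,t+d_j]$. Apply Lemma~\ref{lem:amp}(i) in the space
$P_{t-d_j}-P_{t+d_j}$, with the compression of $\widehat H$, the projector
$P_t-P_{t+d_j}$, and $\tau=\theta_{j-q}$. Adding $P_{t+d_j}$ to the output gives
a subspace $Q^0$.

For $Q\subset P_0$ with $\|Q-P_t\|<1$, define
\[
  \cut_xQ:=P_x[Q]\quad(x<t),\qquad
  \cut_xQ:=P_x\oplus(Q\cap P_x^\perp)\quad(x\ge t).
\]
In the basis $(p_i)$, such a $Q$ is the graph of a matrix $\Xi$ from $P_t$ to
$P_0-P_t$, and $\|Q-P_t\|=\|\Xi\|/\sqrt{1+\|\Xi\|^2}$. A cut sets to zero the
rows of $\Xi$ outside $P_x$ if $x<t$, and the columns inside $P_x$ if $x\ge t$.
In particular, it does not increase $\|Q-P_t\|$.

Let $Q^{i+1}:=\cut_{x_i}Q^i$, with the $x_i$ independent and uniform in the
window. Draw $i$ uniformly from $\{0,\dots,N-1\}$ and put $Q^{(t)}:=Q^i$. The
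candidate is
\[
  Y_{\rm rot}:=X+\sum_t\bigl(Y(Q^{(t)})-X\bigr).
\]
Windows that contain no singular value contribute nothing and are skipped.

\paragraph{Tilt at a level $j>q$}
Rotations move left and right singular vectors together. Tilts allow them to
move separately. Draw $t$ uniformly from $(d_{j-1},d_j]$, and put
$\tau:=24\alpha/t<1/100$ and $t^+:=(1+\delta)t$.

We first construct an isotropic $Q^0\supset P_{t^+}$. Isotropic subspaces
containing $P_{t^+}$ correspond to isotropic subspaces of the problem compressed
to the orthogonal complements of $\{u_i:\sigma_i>t^+\}$ and
$\{v_i:\sigma_i>t^+\}$. This correspondence preserves distances and differences
of $h$, so we describe $Q^0$ in the case $P_{t^+}=\{0\}$.
\begin{enumerate}
\item Using an SVD of the complementary block of $H$, find $B_0$ maximizing $h$
among the $n$-dimensional isotropic subspaces that contain $P_t$. Let
$W_0:=w(B_0)$.
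\item Apply Lemma~\ref{lem:amp}(i) to $P_t$ and the compression of $\widehat H$
to $B_0$, obtaining $Q_\tau$.
\item Apply Lemma~\ref{lem:amp}(ii) to $HW_0^\top$, obtaining $O_\tau$. Define
$B$ by $w(B)=O_\tau W_0$. Then $\df(P_t,B)\le\|O_\tau-I\|\le2\tau$. Exchange
$(P_t,B)$, and let $Q^0$ maximize $h$ among $Q_\tau$, $A^\downarrow$, and $A^*$.
\end{enumerate}
Back in the original space, draw independent $x_i$ uniformly from $(0,t)$,
exchange $(Q^i,P_{x_i})$, and put $Q^{i+1}:=A^*$. By
Lemma~\ref{lem:exchange}(i) and (ii),
\begin{equation}\label{eq:tiltinv}
  P_{t^+}\subset Q^i,\qquad\|Q^i-P_t\|\le2\tau\qquad(i\ge0).
\end{equation}
The candidates are $Y(Q^0),\dots,Y(Q^{12})$.

\begin{algorithm}[ht]
\caption{Local spectral step}\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE $X\in C$, $G\in\R^{m\times n}$, and $\alpha>0$.
\STATE Draw $j$ uniformly from $\{q+1,\dots,J\}$.
\STATE Compute $Y_{\rm sort}$ and the rotation and tilt candidates at level $j$.
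\STATE \textbf{return} a matrix $Y$ of largest gain among these candidates and $X$.
\end{algorithmic}
\end{algorithm}

\subsection{Steepest descent on spectral sets}

\begin{assumption}[Spectral smoothness]\label{ass:smooth}
The function $f$ is $C^1$, $\Delta:=f(X_0)-\inf_Cf$ is finite, and there is
$L>0$ such that
\[
  f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2
  \qquad(X,Y\in C).
\]
\end{assumption}

The inequality holds on every set $C$ if $\nabla f$ is $L$-Lipschitz from the
spectral to the nuclear norm. If $\nabla f$ is $L_F$-Lipschitz in the Frobenius
norm, one can always take $L=nL_F$, and for some functions $L=L_F$ suffices.
Algorithm~\ref{alg:sd} tries logarithmically many radii for each gradient.

\begin{algorithm}[ht]
\caption{Steepest descent on a spectral set}\label{alg:sd}
\begin{algorithmic}[1]
\REQUIRE $X_0\in C$, $L>0$, and $\eta>0$.
\FOR{$k=0,1,2,\dots$}
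\STATE Set $G_k=\nabla f(X_k)$ and $\eta_k=\eta/(k+1)$.
\STATE Run Algorithm~\ref{alg:step} on $(X_k,G_k,\alpha)$ for
$\alpha=\eta_k,2\eta_k,4\eta_k,\dots$, up to and including the first
$\alpha\ge\|G_k\|_*/L$.
\STATE Let $X_{k+1}$ maximize $\langle G_k,X_k-Y\rangle-L\|Y-X_k\|^2$ among the
outputs and $Y=X_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}

We compare both $\OPT_\alpha$ and the gains of the candidates with the best
moves of a single subspace. Define
\begin{align*}
  \varphi_j(t)&:=\max\{\gamma_t(Q):P_{t+d_j}\subset Q\subset P_{t-d_j},\
     \dim Q=\dim P_t,\ \|Q-P_t\|\le\theta_j\}&&(t\in\R),\\
  \psi(t)&:=\max\{\gamma_t(Q):Q\supset P_{(1+\delta)t}\text{ isotropic},\
     \|Q-P_t\|\le24\alpha/t\}&&(t\ge d_q).
\end{align*}
These functions are nonnegative, bounded, and measurable. They vanish for
$t>\|X\|$, and $\varphi_j$ also vanishes for $t\le0$. Put
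\[
  \Omega_j:=\int_0^\infty\varphi_j(t)\,dt,\qquad
  \Omega_*:=\int_{d_q}^\infty\psi(t)\,dt,\qquad
  \Psi(r):=\sum_{i\ge0}\psi\bigl((1+\delta)^ir\bigr).
\]
A change of variables gives $\int_{d_q}^\infty\Psi\le2\Omega_*/\delta$. Let $g$
be the expected gain of Algorithm~\ref{alg:step}, and let $g_j$ be its expected
gain given that level $j$ is drawn. Then $g_j\ge0$ and
$\sum_{j=q+1}^Jg_j\le Jg$.

\subsection{Decomposing an optimal step}

\begin{lemma}[Peeling]\label{lem:peel}
Let $r\ge d_q$, and let $B$ be isotropic with $\df(P_t,B)\le8\alpha/t$ for all
$t\ge r$. Then there is an isotropic $B_r\supset P_r$ with $\dim B_r=\dim B$ and
$h(B)\le h(B_r)+2\Psi(r)$.
\end{lemma}

\begin{proof}
For $t\ge r$, exchange $(P_t,B)$ and let
$B_t:=B^\uparrow=P_t\oplus(I-\bar P_t)[B\cap P_t^\perp]$. Then
$\|B_t-B\|\le16\alpha/t$, and $B_t=B$ for large $t$. Let $t':=(1+\delta)t$.
Since $\bar P_{t'}\perp P_t$,
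\[
  B_{t'}\cap P_t^\perp=(I-\bar P_{t'})[B\cap P_t^\perp].
\]
Also $(I-\bar P_t)(I-\bar P_{t'})=I-\bar P_t$ and
$\df(P_t,B_{t'})\le24\alpha/t<1$. Exchanging $(P_t,B_{t'})$ therefore gives
$B^\uparrow=B_t$ again. The outputs $A^\downarrow$ and $A^*$ of this exchange
contain $P_{t'}$ and are within $24\alpha/t$ of $P_t$. Thus \eqref{eq:E1} gives
$h(B_{t'})-h(B_t)\le2\psi(t)$. Sum over $t=(1+\delta)^ir$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
$\displaystyle\OPT_\alpha\le g+2\sum_{j=0}^J\Omega_j+\frac{10}\delta\,\Omega_*$.
\end{proposition}

\begin{proof}
Let $Z$ solve \eqref{eq:step}, let $(A_s)$ be its family of subspaces, and let
$k(s):=\dim A_s$. Then $\langle H,Z\rangle=\int_0^\infty h(A_s)\,ds$. By Weyl's
inequality and Definition~\ref{def:oracle},
\begin{equation}\label{eq:oracle}
  \int_0^\infty h(F_{k(s)})\,ds=\langle\zeta,\sigma(Z)\rangle
  \le\langle H,Y_{\rm sort}\rangle .
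\end{equation}
It remains to bound $h(A_s)-h(F_{k(s)})$. This difference vanishes for
$s\ge\|Z\|$, so assume $0<s<\|X\|+\alpha$.

\emph{Step 1: Small thresholds.}
Let $s<D/2$. For $t\ge b_0\ge2s$, \eqref{eq:DK} gives
$\df(P_t,A_s)\le2\alpha/t$. Lemma~\ref{lem:peel} with $r=b_0$ and
\eqref{eq:sorted} yield
\begin{equation}\label{eq:up1}
  h(A_s)\le h(F_{k(s)})+2\Psi(b_0).
\end{equation}
In Steps 2--4, let $s\ge D/2=2d_q$.

\emph{Step 2: Moving $A_s$ into $P_0$.}
Put $r:=s/2$ and exchange $(A_s,P_r)$, whose defect is at most $\alpha/r$. Let
$B$ be either $B^\uparrow$ or $B^*$. For $r\le t\le2s$,
\[
  \df(P_t,B)\le\|P_r-B\|\le2\alpha/r\le8\alpha/t.
\]
For $t\ge2s$, we have $\df(P_t,B)\le\df(P_t,A_s)\le2\alpha/t$, because
$B^\uparrow\supset A_s$, $B^*\supset A^*$, and Lemma~\ref{lem:exchange}(ii)
applies to $P_t\subset P_r$. Lemma~\ref{lem:peel} therefore applies, and
$B_r=P_r$ by dimension. With $A':=A^\downarrow\subset P_{s/2}$, identity
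\eqref{eq:E2} gives
\begin{equation}\label{eq:up2}
  h(A_s)\le h(A')+2\Psi(s/2).
\end{equation}
Furthermore,
\begin{equation}\label{eq:tails}
  \df(P_{s+a},A')\le2\alpha/a,\qquad\df(A',P_{s-a})\le2\alpha/a\qquad(a>0).
\end{equation}
The first bound follows from Lemma~\ref{lem:exchange}(ii) and \eqref{eq:DK}. The
second defect is zero if $a\ge s/2$, and is at most $\alpha/a+2\alpha/s$
otherwise.

\emph{Step 3: Localizing $A'$ around $s$.}
Let $e_j:=d_j/2$. For $j=J,\dots,0$, we construct $A^{(j)}$ of dimension $k(s)$
such that
\[
  P_{s+e_j}\subset A^{(j)}\subset P_{s-e_j},\qquad\|A^{(j)}-A'\|\le12\alpha/e_j .
\]
Since $e_J>\|X\|+\alpha$, we can take $A^{(J)}=A'$. Given $A^{(j+1)}$, exchange
$(A^{(j+1)},P_{s-e_j})$ and put $S:=A^\downarrow$ and $Q_-:=B^\uparrow$. Then
exchange $(P_{s+e_j},S)$ and put $Q_+:=A^\downarrow$ and
$A^{(j)}:=B^\uparrow$. Both pairs lie in $P_0$, so they are flat.

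By \eqref{eq:tails} and the bound $\|A^{(j+1)}-A'\|\le1.5\alpha/e_j$, the first
defect is at most $3.5\alpha/e_j$. The second is then at most $7\alpha/e_j$, and
$7\alpha/e_j\le\theta_{j+1}<1$. Lemma~\ref{lem:exchange}(i) and (iii) give
$\|A^{(j)}-A'\|\le(1.5+3.5+7)\alpha/e_j$, as required.

The outputs of a flat exchange contain the intersection of the inputs and lie in
their span. Together with $A^\downarrow\subset B$ and $A\subset B^\uparrow$,
this proves the inclusions for $A^{(j)}$. It also places $Q_\pm$ between
$P_{s+e_{j+1}}$ and $P_{s-e_{j+1}}$. Since
$\|Q_\pm-P_{s\pm e_j}\|\le\theta_{j+1}$, the subspace $Q_\pm$ is feasible for
$\varphi_{j+1}(s\pm e_j)$. By Lemma~\ref{lem:exchange}(iii),
$h(A^{(j+1)})-h(A^{(j)})=\gamma_{s-e_j}(Q_-)+\gamma_{s+e_j}(Q_+)$. Therefore
\begin{equation}\label{eq:up3}
  h(A')\le h(A^{(0)})+\sum_{j=0}^{J-1}
  \bigl[\varphi_{j+1}(s-e_j)+\varphi_{j+1}(s+e_j)\bigr].
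\end{equation}

\emph{Step 4: Comparing with the sorted basis.}
The interval $[s-e_0,s+e_0]$ contains at most one grid point $b_i$. If it
contains none, \eqref{eq:sorted} applies to $A^{(0)}$. Otherwise, exchange the
flat pair formed by $A^{(0)}$ and $P_{b_i}$, ordered by dimension. Both
$A^\downarrow$ and $B^\uparrow$ lie between $P_{s+e_0}$ and $P_{s-e_0}$. One of
them has dimension $k(s)$ and is nested with $P_{b_i}$, so \eqref{eq:sorted}
applies to it. The other is feasible for $\varphi_0(b_i)$, since $\theta_0=1$.
In all cases,
\begin{equation}\label{eq:up4}
  h(A^{(0)})\le h(F_{k(s)})+\sum_{i:\,|b_i-s|\le e_0}\varphi_0(b_i).
\end{equation}

\emph{Step 5: Integration.}
Integrate in $s$ and average over $b_0$. The error terms in \eqref{eq:up1} and
\eqref{eq:up2} contribute at most $\int_{d_q}^\infty\Psi$ and
$4\int_{d_q}^\infty\Psi$. Those in \eqref{eq:up3} and \eqref{eq:up4} contribute
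at most $2\sum_{j=1}^J\Omega_j$ and $(d_0/D)\Omega_0$. The claim follows from
\eqref{eq:oracle} and $\E\gain(Y_{\rm sort})\le g$.
\end{proof}

\subsection{Gains of the candidates}

\begin{lemma}[Sorting]\label{lem:sort}
We have $Y_{\rm sort}\in C$ and $\|Y_{\rm sort}-X\|\le4D+\alpha$. Moreover,
$\Omega_j\le2g$ for $0\le j\le q$.
\end{lemma}

\begin{proof}
Feasibility follows from $\Diag(\mu)\in C$. Let
$X':=\sum_i\sigma_iu_i'v_i'^\top$, so that $\|Y_{\rm sort}-X'\|\le\alpha$. The
matrix $X'-X$ is block diagonal in the singular bases of $X$. Its last block has
norm at most $2b_0\le4D$. Each other block is a difference of two symmetric
matrices with spectra in $[b_i,b_{i+1}]$, so it has norm at most $D$.

By Definition~\ref{def:oracle},
\[
  \gain(Y_{\rm sort})\ge\gain(X')=\int_0^\infty\gamma_t(F_{\dim P_t})\,dt .
\]
By \eqref{eq:sorted}, the integrand is nonnegative, and it is at least
$\varphi_j(t)$ when $[t-d_j,t+d_j]$ contains no grid point. This event has
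probability at least $1-2d_j/D\ge1/2$.
\end{proof}

\begin{lemma}[Rotation]\label{lem:rot}
At every level $q<j\le J$, we have $Y_{\rm rot}\in C$ and
$\|Y_{\rm rot}-X\|\le2D$. Moreover,
\[
  \Omega_j\le\kappa\,(\Omega_{j-q}+Ng_j),\qquad\kappa:=\frac{M^2+1}{M^2-1}.
\]
\end{lemma}

\begin{proof}
The family that lifts $Q^{(t)}$ equals $P_x$ outside the window, and lies
between $P_{t+d_j}$ and $P_{t-d_j}$ inside it. The families of all windows thus
concatenate to one nested family, whose integral is $Y_{\rm rot}$. Hence
$Y_{\rm rot}\in C$. The matrices $Y(Q^{(t)})-X$ occupy disjoint diagonal blocks.
By Lemma~\ref{lem:lift}, each has norm at most $2d_j\cdot4\theta_{j-q}=2D$.

Fix a window center $t$ and write $a_i:=\E\,\gamma_t(Q^i)$, so that
$a_0=\gamma_t(Q^0)\ge0$. All exchanges in the lift are flat, and \eqref{eq:lift}
reduces to $\gamma_x(Q_x)=\gamma_t(Q)-\gamma_t(\cut_xQ)$. Both sides vanish for
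$x\le0$. It follows that $\E\gain(Y(Q^i))=2d_j(a_i-a_{i+1})$, and so
\[
  \E\gain(Y(Q^{(t)}))=\frac{2d_j}{N}(a_0-a_N).
\]
Since $\tau=M\theta_j$, Lemma~\ref{lem:amp}(i) gives
$\varphi_j(t)\le(1+M^{-2})a_0$. It also gives $\gamma_t(Q^N)\le2a_0$.

If each of $[t-d_{j-q},t)$ and $[t,t+d_{j-q}]$ receives a cut, then $Q^N$ is
feasible for $\varphi_{j-q}(t)$. This fails with probability at most
$2e^{-N/(2M)}\le1/(2M^2)$. Thus $a_N\le\varphi_{j-q}(t)+a_0/M^2$, and
\[
  a_0-a_N\ge\kappa^{-1}\varphi_j(t)-\varphi_{j-q}(t).
\]
Summing over windows and averaging over $t_0$ gives
$Ng_j\ge\kappa^{-1}\Omega_j-\Omega_{j-q}$.
\end{proof}

\begin{lemma}[Tilt]\label{lem:tilt}
At every level $q<j\le J$, the tilt candidates lie in $C$ and are within
$200\alpha$ of $X$. Moreover,
\[
  \int_{d_{j-1}}^{d_j}\psi(t)\,dt\le4000\,(\Omega_j+7g_j).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lift} and \eqref{eq:tiltinv}, the candidates are feasible and
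within $8\tau t^+\le200\alpha$ of $X$. Fix $t$ and write
$a_i:=\E\,\gamma_t(Q^i)$, so that $a_0=\gamma_t(Q^0)$.

\emph{Step 1: Near-optimality of $Q^0$.}
We claim that
\begin{equation}\label{eq:nearopt}
  \gamma_t(A)\le2000\,a_0\quad\text{for every isotropic }A\supset P_{t^+}
  \text{ with }\|A-P_t\|\le6\tau .
\end{equation}
As in the construction, we may assume $P_{t^+}=\{0\}$ in this step. We have
$0\le\gamma_t(Q_\tau)\le a_0$. In the exchange of $(P_t,B)$ that defines $Q^0$,
the choice of $B_0$ gives $h(B^\uparrow)\le h(B_0)$. So \eqref{eq:E1} yields
\begin{equation}\label{eq:Otau}
  \langle HW_0^\top,O_\tau-I\rangle=h(B)-h(B_0)\le h(B)-h(B^\uparrow)\le2a_0 .
\end{equation}
Now exchange $(A,B_0)$, whose defect is at most $6\tau$. The output
$A^\downarrow\subset B_0$ is within $12\tau$ of $P_t$. Hence
$\gamma_t(A^\downarrow)\le145a_0$ by Lemma~\ref{lem:amp}(i).

Let $B'\in\{B^\uparrow,B^*\}$ and $W':=w(B')$. Then $W'$ has orthonormal columns
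and $\|W'-W_0\|\le24\tau$. The ranges of $W'$ and $W_0$ are thus within $24\tau$
of each other. Rotating through their principal angles gives an orthogonal
matrix $O_1$ that maps the range of $W_0$ onto that of $W'$, with
$\|O_1-I\|\le24\sqrt2\,\tau$. The matrix
\[
  O:=W'W_0^\top+O_1(I-W_0W_0^\top)
\]
is orthogonal and satisfies $OW_0=W'$ and $\|O-I\|\le60\tau<2$. In particular,
$O\in\mathrm{SO}(m)$. Lemma~\ref{lem:amp}(ii) and \eqref{eq:Otau} give
$h(B')-h(B_0)\le1802a_0$. By \eqref{eq:E2}, $\gamma_t(A)\le(145+1802)a_0$, which
proves \eqref{eq:nearopt}.

\emph{Step 2: Gain of the lifts.}
Apply \eqref{eq:lift} to $Q=Q^i$, using \eqref{eq:tiltinv} and
Lemma~\ref{lem:exchange}.
\begin{itemize}
\item For $0<x<t$, the output $A^\downarrow$ lies between $P_{t^+}$ and $P_0$
and is within $2\tau\le\theta_j$ of $P_t$. Since $t\le d_j$, it is feasible for
$\varphi_j(t)$. For uniform $x$, the output $A^*$ is distributed as $Q^{i+1}$.
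\item For $t\le x<t^+$, the outputs $B^\uparrow$ and $B^*$ contain $P_{t^+}$ and
are within $6\tau$ of $P_t$, so \eqref{eq:nearopt} applies to them.
\item For $x\ge t^+$, the integrand vanishes.
\end{itemize}
Since $2000\delta\le1/4$, we obtain
\[
  \frac1t\,\E\gain(Y(Q^i))\ge(2+\delta)a_i-a_{i+1}-\varphi_j(t)-\frac{a_0}4 .
\]
Multiply by $(2+\delta)^{-i-1}$ and sum over $0\le i\le12$. The weights sum to
at most one, and $(2+\delta)^{-13}a_{13}\le a_0/4$ by \eqref{eq:nearopt}.
Writing $g_j(t)\ge0$ for the expected gain of Algorithm~\ref{alg:step} given $j$
and $t$, we get $g_j(t)/t\ge a_0/2-\varphi_j(t)$. A final use of
\eqref{eq:nearopt} gives
\[
  \psi(t)\le2000a_0\le4000\bigl(\varphi_j(t)+g_j(t)/d_{j-1}\bigr).
\]
Integrate over $(d_{j-1},d_j]$, which has length $7d_{j-1}$.
\end{proof}

\begin{theorem}[Local transfer principle]\label{thm:transfer}
There is an absolute constant $c\ge1$ with the following property. Let
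$C\subset\R^{m\times n}$ be a closed spectral set, and let $X\in C$,
$G\in\R^{m\times n}$, and $\alpha>0$. Put $\ell:=\log(e+\|X\|/\alpha)$. The
output $Y$ of Algorithm~\ref{alg:step} always satisfies $Y\in C$,
$\langle G,X-Y\rangle\ge0$, and $\|Y-X\|\le c\,\ell^{1/2}\alpha$. Moreover,
\[
  \E\langle G,X-Y\rangle\ge\frac1{c\,\ell^{5/2}}
  \max\{\langle G,X-Z\rangle:Z\in C,\ \|Z-X\|\le\alpha\}.
\]
The algorithm makes one call to the vector oracle, $O(n\ell)$ scalar random
draws, and $O(1)$ factorizations and products of matrices of order at most
$m+n$.
\end{theorem}

\begin{proof}
Feasibility and the distance bound follow from
Lemmas~\ref{lem:sort}--\ref{lem:tilt}, since
$D=2048M\alpha\lesssim\ell^{1/2}\alpha$. The cost follows from
Lemmas~\ref{lem:amp} and~\ref{lem:lift}: operations on disjoint cells or windows
form a single operation on a block diagonal matrix.

Since $M^2\ge J$, we have $\kappa^J\le e^{3J/M^2}\le e^3$. For each $j$, iterate
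Lemma~\ref{lem:rot} until the index is at most $q$, and then apply
Lemma~\ref{lem:sort}. Each $g_i$ occurs for at most $J/q$ values of $j$. Hence
\[
  \sum_{j=0}^J\Omega_j\le e^3\Bigl(2(J+1)g+\frac{NJ}q\sum_{i=q+1}^Jg_i\Bigr)
  \lesssim MJ^2g .
\]
Summing Lemma~\ref{lem:tilt} over $j$ gives $\Omega_*\lesssim MJ^2g$ as well.
Proposition~\ref{prop:upper} now yields
$\OPT_\alpha\lesssim MJ^2g\lesssim\ell^{5/2}g$.
\end{proof}

\subsection{Complexity and Bouligand stationarity}

\begin{theorem}[Dimension-free convergence]\label{thm:rate}
Let $C$ be a nonempty closed spectral set, let Assumption~\ref{ass:smooth} hold,
and let $(X_k)$ be generated by Algorithm~\ref{alg:sd}. Then the iterates are
feasible and $f(X_k)$ is nonincreasing. Moreover:
\begin{enumerate}
\item[\rm(i)] For $T\ge1$, put
$\ell_T:=\log\bigl(e+T(\|X_0\|+\sqrt{2T\Delta/L})/\eta\bigr)$ and
$\Lambda:=8c^3\ell_T^{7/2}L$. Then
\[
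  \frac1T\sum_{k=0}^{T-1}\E\,\chi_\Lambda(X_k)^2
  \lesssim\frac{\ell_T^6L\Delta+\ell_T^7L^2\eta^2}{T}.
\]
\item[\rm(ii)] Almost surely, every accumulation point of $(X_k)$ is Bouligand
stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi_k\ge0$ be the maximum in the last line of Algorithm~\ref{alg:sd}, and
let $\E_k$ denote expectation given $X_0,\dots,X_k$. By
Assumption~\ref{ass:smooth},
\[
  f(X_k)-f(X_{k+1})\ge\pi_k+\frac L2\|X_{k+1}-X_k\|^2 .
\]
Hence $\sum_k\pi_k\le\Delta$, and the Cauchy--Schwarz inequality gives
$\|X_k\|\le\|X_0\|+\sqrt{2k\Delta/L}$. For every radius $\alpha$ tested at
iteration $k$ and every $\ell\ge\log(e+\|X_k\|/\alpha)$,
Theorem~\ref{thm:transfer} gives
\begin{equation}\label{eq:pi}
  \E_k\pi_k\ge\frac{\OPT_\alpha}{c\,\ell^{5/2}}-c^2\ell L\alpha^2,
\end{equation}
where $\OPT_\alpha$ is taken at $(X_k,G_k)$.

\emph{Part (i).}
For $k<T$, we may take $\ell=\ell_T$. Fix $Z\in C$ and put $a:=\|Z-X_k\|$. If
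$a\ge\|G_k\|_*/L$, then $\langle G_k,X_k-Z\rangle-\Lambda a^2/2\le0$. Otherwise,
let $\alpha$ be the smallest tested radius with $\alpha\ge a$. Then
$\alpha^2\le4a^2+\eta_k^2$, and \eqref{eq:pi} gives
\[
  \langle G_k,X_k-Z\rangle-\frac\Lambda2a^2
  \le c\,\ell_T^{5/2}\,\E_k\pi_k+\frac\Lambda8\alpha^2-\frac\Lambda2a^2
  \le c\,\ell_T^{5/2}\,\E_k\pi_k+\frac\Lambda8\eta_k^2 .
\]
The right side therefore bounds $\chi_\Lambda(X_k)^2/(2\Lambda)$. Since
$\sum_k\eta_k^2\le2\eta^2$,
\[
  \sum_{k<T}\E\,\chi_\Lambda(X_k)^2
  \le2c\,\ell_T^{5/2}\Lambda\Delta+\tfrac12\Lambda^2\eta^2 .
\]

\emph{Part (ii).}
The series $\sum_k\E_k\pi_k$ has expectation at most $\Delta$, so
$\E_k\pi_k\to0$ almost surely. Fix such an outcome. Suppose that a subsequence
converges to a point $X_*$ that is not Bouligand stationary. Then there are
$\nu>0$ and points $Z\in C$ with $a:=\|Z-X_*\|>0$ arbitrarily small and
$\langle\nabla f(X_*),X_*-Z\rangle\ge2\nu a$.

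Put $\ell:=\log(e+(\|X_*\|+1)/a)$. Since $a\ell^{7/2}\to0$ as $a\to0$, we can
fix such a $Z$ with $2a<\|\nabla f(X_*)\|_*/L$ and
\[
  \omega:=\frac{\nu a}{c\,\ell^{5/2}}-16c^2\ell La^2>0 .
\]
For large $k$ in the subsequence, $\|Z-X_k\|\le2a$,
$\langle G_k,X_k-Z\rangle\ge\nu a$, and some tested radius lies in $[2a,4a]$.
Then \eqref{eq:pi} gives $\E_k\pi_k\ge\omega$, a contradiction.
\end{proof}

\begin{remark}[Optimality]
For $\eta\le\sqrt{\Delta/L}$, a uniformly chosen iterate has
$\E\chi_\Lambda^2\le\epsilon^2$ after $\widetilde O(L\Delta/\epsilon^2)$
gradients. When $n=1$ and $C=\R^m$, $\chi_\Lambda$ is the Euclidean norm of the
gradient. In that case randomized methods need $\Omega(L\Delta/\epsilon^2)$
gradients in sufficiently high dimension \cite{carmon}. The bound is therefore
optimal up to logarithms among dimension-free bounds.
\end{remark}

\begin{remark}[Several layers]
On a product of spectral sets, equipped with the maximum of the spectral norms,
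problem \eqref{eq:step} separates. Applying Algorithm~\ref{alg:step} to each
factor gives the guarantees of Theorems~\ref{thm:transfer} and~\ref{thm:rate}
with the same constants, for any number of factors.
\end{remark}

\section{Vector oracles for common constraints}\label{sec:examples}

Definition~\ref{def:oracle} compares only with nonincreasing, nonnegative
vectors. This makes the oracle explicit for the usual nonconvex sets. Write
$\tilde\mu_i:=\sigma_i+\alpha\operatorname{sign}(\zeta_i)$.

\begin{example}[Prescribed singular values]
If $\sigma(C)$ is a single point, as for the Stiefel manifold, take
$\mu=\sigma$. Theorem~\ref{thm:rate} holds however close the prescribed values
are to each other.
\end{example}

\begin{example}[Determinantal variety]
For $\operatorname{rank}X\le r$, take $\mu_i=\tilde\mu_i$ for $i\le r$ and
$\mu_i=0$ for $i>r$. The same formula applies at points of rank less than $r$.
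\end{example}

\begin{example}[Spectral sphere and bands]
For $\|X\|=b$, take $\mu_1=b$ and clip $\tilde\mu_i$ to $[0,b]$ for $i\ge2$. The
multiplicity of $\sigma_1$ plays no role. For the band
$a\le\sigma_n(X)\le\sigma_1(X)\le b$ with $a\ge0$, clip every $\tilde\mu_i$ to
$[a,b]$.
\end{example}

\begin{example}[Polyhedral spectra]
If $\sigma(C)$ is a polyhedron, the oracle is a linear program in $n$ variables.
This covers nuclear-norm and Ky Fan spheres, and condition-number bounds
$\sigma_1(X)\le b\,\sigma_n(X)$.
\end{example}

\section{Comparison with MCSD--PGD}\label{sec:separation}

At any nonstationary point near which $C$ is not a manifold, MCSD--PGD
\cite{yanglai} takes a Frobenius projection $X_{k+1}$ of
$X_k-\alpha_k\nabla f(X_k)$ onto $C$. The step $\alpha_k$ is the first of
$\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which
\[
  f(X_{k+1})\le f(X_k)+c_P\langle\nabla f(X_k),X_{k+1}-X_k\rangle .
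\]
This fallback can cost a factor of $n$, even if $\bar\alpha$ is chosen in terms
of $n$.

\begin{proposition}[A linear separation]\label{prop:separation}
Fix $\beta,c_P\in(0,1)$. There is $\nu>0$ with the following property. For all
large $n$ and all $\bar\alpha>0$, there is a problem on the unit spectral sphere
of $\R^{n\times n}$, with $4\le L\le4/\beta$ and $\Delta\le2$, on which
MCSD--PGD with any safe region satisfies $\chi_\Lambda(X_k)\ge1$ for all
$k\le\nu n$ and all $\Lambda\ge2$.
\end{proposition}

\begin{proof}
Let $p:=n-3$. Choose $L\in[4,4/\beta)$ with
$L\bar\alpha\in\beta^{\mathbb Z+1/2}$, and set
\[
  f(X):=\frac L2X_{33}^2-\frac1p\sum_{i>3}X_{ii},\qquad
  X_0:=\Diag\Bigl(1,1,\frac1{L\sqrt p},0,\dots,0\Bigr).
\]
Then $f\ge-1$ on $C$ and $f(X_0)<1$. At a feasible matrix
$\Diag(1,1,y,z,\dots,z)$, the tangent cone contains $\Diag(-1,0,\dots,0)$ but
not its negative. Such a point therefore lies outside every safe region. The
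trial matrices have norm at least one, so projection clips their diagonal
entries to $[-1,1]$. Thus all iterates have this form, with entries $y_k$ and
$z_k$.

Put $\xi_k:=L\sqrt p\,y_k$ and $\omega_k:=L\alpha_k$, so that
$f(X_k)=\xi_k^2/(2Lp)-z_k$. Accepted steps do not increase $f$. Since $L\ge4$,
this forces $|y_{k+1}|<1$. Hence
\[
  \xi_{k+1}=(1-\omega_k)\xi_k,\qquad0\le z_{k+1}-z_k\le\frac{\omega_k}{Lp}.
\]
The choice of $L$ gives $|1-\omega_k|\ge1-\sqrt\beta$, and
$f(X_{k+1})\le f(X_k)$ gives $\omega_k\le2+2/\xi_k^2$.

We claim that $\omega_k$ is bounded in terms of $\beta$ and $c_P$ while
$z_k\le1/2$. This is clear if $L\bar\alpha<2$. Otherwise, the trial grid contains
a value $\omega\in[2,2/\beta)$. Suppose that $\xi_k^2\le\beta(1-c_P)$. For large
$p$, this trial is not clipped, and its acceptance test
$\xi_k^2\omega/2\le(1-c_P)(1+\xi_k^2)$ holds. So $\omega_k\ge2$ and
$|\xi_{k+1}|\ge|\xi_k|$. As $\xi_0=1$, induction gives
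$|\xi_k|\ge(1-\sqrt\beta)\sqrt{\beta(1-c_P)}$, which proves the claim.

Therefore $z_k\le1/2$ for $k\le\nu n$. Raising $z_k$ by $1/\Lambda$ gives a
feasible point with value $1/(2\Lambda)$ in \eqref{eq:chi}, so
$\chi_\Lambda(X_k)\ge1$.
\end{proof}

On the same problems, Theorem~\ref{thm:rate} with $\eta=1$ gives
$\min_{k<T}\E\chi_\Lambda(X_k)^2\le1/4$ for some $T$ and $\Lambda\ge2$ that are
bounded independently of $n$.

\section{Concluding remarks}

Von Neumann's transfer principle survives localization to a spectral-norm ball,
at a polylogarithmic cost. As a result, constraints on singular values do not
change the dimension-free iteration complexity of spectral steepest descent
beyond logarithms, however nonconvex or singular they are.

The result is theoretical. The constants are large, the analysis assumes exact
factorizations, and we make no claim about practical running times. For an
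arbitrary spectral set, the vector oracle may itself be hard. Three questions
remain. The first is whether the factors $\ell^{1/2}$ and $\ell^{5/2}$ in
\eqref{eq:main}, or the randomization, can be removed at the same cost. The
second is whether a few matrix-sign evaluations can replace the factorizations.
The third is whether the principle holds for balls of other unitarily invariant
norms.

\end{document}
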